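# The price of validity for the Least Squares Prediction Machine under arbitrary designs

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper determines how close the studentized Least Squares Prediction Machine (LSPM) is to the classical predictive distributions of the Gaussian linear model when the number $p$ of attributes and the design vary freely with the number $n$ of training observations. Vovk, Shen, Manokhin, and Xie found the limiting error processes for fixed $p$ and bounded, well-conditioned designs. We give necessary and sufficient conditions for these limits, assuming $\limsup p/n<1$ in the case of unknown variance. For designs with an intercept and leverages bounded away from 1, the known-variance limit holds exactly when $p=o(n)$, whereas the unknown-variance limit can persist when $p$ is proportional to $n$. For every nondegenerate design we also find, up to absolute constants, the uniform distance from the LSPM to the known-variance oracle. Finally, we show that at the realized label no predictive system valid for all IID data is closer to either oracle than the LSPM.

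**Keywords** Conformal prediction · Efficiency · High-dimensional regression · Predictive distributions · Studentized residuals

## 1 Introduction

This paper studies what is lost by insisting on distribution-free validity when the Gaussian linear model happens to be true. Burnaev and Vovk (2014) considered this question for prediction intervals. For predictive distributions it was taken up by Vovk et al. (2019), who introduced the LSPM. Their Theorems 2 and 3, which we call the *fixed-dimension theorems*, compare the LSPM with two oracles that know the model to be Gaussian. They state that the differences, multiplied by $\sqrt n$, converge to explicit Gaussian processes. They require a fixed $p$, bounded objects, an intercept, and a second-moment matrix bounded away from singularity. We remove these requirements for the studentized LSPM and find when the conclusions remain true.

The fixed-dimension theorems are derived from results on empirical processes of residuals (Mugantseva 1977; Chen 1991). For growing $p$, Chen and Lockhart (2001) show that the residual process has its classical limit if the model has an intercept and $p^3\log^2p/n\to0$. Mammen (1996) describes a bias that can dominate when $p^2/n\to\infty$. Both papers allow non-Gaussian noise, which we do not. For Gaussian noise and studentized residuals, we obtain the sharp range $p=o(\sqrt n)$ for all nondegenerate designs with an intercept, and the sharp range $p=o(n)$ when few leverages are near 1. Work on conformal prediction in proportional dimension, such as Gibbs and Candès (2025), establishes concentration of the coverage for random designs. Our limit theorems describe the fluctuations of the whole predictive distribution, conditionally on all the objects.

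Studentized residuals form a correlated Gaussian vector. Delattre and Roquain (2016) prove a functional limit theorem for such vectors when the squared off-diagonal correlations are negligible, under an additional condition used for tightness. Hou (2019) allows arbitrary correlations but obtains a cube-root rate. Neither result suffices here. Our main tool is a maximal inequality that combines Meyer's inequalities, used in the manner of Nourdin and Nualart (2020), with chaining and truncation in the manner of Ossiander (1987).

Section 2 introduces the LSPM, the oracles, and an index $\Delta$ of the design. Section 3 shows that the distance to the known-variance oracle is always of order $\sqrt{\Delta/n}$. Section 4 contains the main results: a general limit theorem, and the necessary and sufficient conditions. Section 5 shows that no other valid method avoids this loss. The proofs are collected in Sect. 6, and Sect. 7 lists open questions.

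## 2 Predictive systems, oracles, and designs

Set $N:=n+1$ and $d:=n-p$. We observe $z_i=(x_i,y_i)\in\mathbb R^p\times\mathbb R$ for $i\le n$, together with a test object $x_N$. Except in Sect. 5, the objects are fixed. The labels satisfy

$$y_i=w'x_i+\xi_i,\qquad i=1,\dots,N,\tag{1}$$

where the $\xi_i$ are independent Gaussian variables with mean 0 and variance $\sigma^2>0$.

Let $X$ and $\bar X$ be the matrices whose rows are the first $n$ and all $N$ objects, respectively. Let $H$ and $\bar H=(\bar h_{ij})$ be the orthogonal projections onto their column spaces. The diagonal entries $h_i$ and $\bar h_i$ are the *leverages*. We call the design *regular* if $X$ has rank $p$ and $h_i<1$ for all $i\le n$. Equivalently, $X$ has rank $p$ after the deletion of any one row. This places no restriction on $x_N$, and it implies $d\ge1$ and $\bar h_i<1$ for all $i\le N$. All designs below are regular.

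For a candidate label $y$, put $\mathbf y:=(y_1,\dots,y_n,y)'$ and $\alpha_i^y:=((I-\bar H)\mathbf y)_i/\sqrt{1-\bar h_i}$. The *studentized LSPM* outputs

$$Q_n(y,\tau):=\frac{|\{i\le N:\alpha_i^y<\alpha_N^y\}|+\tau\,|\{i\le N:\alpha_i^y=\alpha_N^y\}|}{N},\qquad\tau\in[0,1].$$

A measurable function $Q'(z_1,\dots,z_N,\tau)\in[0,1]$ is *valid* if it is uniformly distributed whenever the $z_i$ are IID, from any distribution, and $\tau$ is independent and uniform on $[0,1]$. The studentized LSPM, with a convention for degenerate designs, is valid and nondecreasing in $y$ (Vovk et al. 2019, Proposition 5). In Sects. 3 and 4, $\tau$ is arbitrary and is omitted from the notation.

Let $\hat y$ be the Least Squares prediction for $x_N$ computed from the training sequence. Let $\hat\sigma^2$ be the training residual sum of squares divided by $d$, and let $g:=x_N'(X'X)^{-1}x_N$. We write $\Phi$ and $\phi$ for the standard Gaussian distribution function and density, and $T_d$ for Student's distribution function with $d$ degrees of freedom. Oracle I does not know $\sigma$, and Oracle II does. They output

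$$Q_n^{\rm I}(y):=T_d\Big(\frac{y-\hat y}{\hat\sigma\sqrt{1+g}}\Big),\qquad Q_n^{\rm II}(y):=\Phi\Big(\frac{y-\hat y}{\sigma\sqrt{1+g}}\Big).$$

These are the proper oracles of Vovk et al. (2019).

### 2.1 An index of the design

Under (1), the residuals of all $N$ observations have the correlation matrix $R=(r_{ij})$ given by

$$r_{ij}:=\frac{\delta_{ij}-\bar h_{ij}}{\sqrt{(1-\bar h_i)(1-\bar h_j)}}.$$

Define

$$\nu_k:=\frac1N\sum_{i,j=1}^Nr_{ij}^k\quad(k\ge1),\qquad\Delta:=\nu_1+\nu_2.$$

All $\nu_k$ are nonnegative, and $|\nu_k-1|\le\nu_2-1$ for $k\ge2$. Since $R$ has trace $N$ and rank $N-p$,

$$\Delta\ge\nu_2\ge\frac N{N-p}\ge1.\tag{2}$$

We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_r$ for $L^r$ norms. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

## 3 Finite-sample efficiency

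Put $D^{\rm I}:=\sup_y|Q_n(y)-Q_n^{\rm I}(y)|$ and $D^{\rm II}:=\sup_y|Q_n(y)-Q_n^{\rm II}(y)|$.

**Theorem 1** *For all $n$ and $p$ and every regular design,*

$$c\sqrt{\Delta/N}\le\mathbb E D^{\rm II}\le\|D^{\rm II}\|_4\le C\sqrt{\Delta/N},\qquad\|D^{\rm I}\|_4\le C\sqrt{\Delta/N}.$$

The Paley–Zygmund inequality then gives $\mathbb P(D^{\rm II}\ge c\sqrt{\Delta/N})\ge c$. So the LSPM approaches Oracle II at the rate $O_P(n^{-1/2})$ if and only if $\Delta=O(1)$.

## 4 Asymptotic efficiency

Now let $n\to\infty$, with $p$, the design, $w$, and $\sigma$ all allowed to depend on $n$. The error processes are

$$G_n^{\rm I}(t):=\sqrt N\big(Q_n(\hat y+\hat\sigma\sqrt{1+g}\,t)-T_d(t)\big),$$

$$G_n^{\rm II}(t):=\sqrt N\big(Q_n(\hat y+\sigma\sqrt{1+g}\,t)-\Phi(t)\big).$$

The symbol $\Rightarrow$ denotes weak convergence in the uniform norm on $\mathbb R$, in the sense of van der Vaart and Wellner (1996).

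Let $\mathrm{He}_k$ be the monic Hermite polynomials, and put $a_k(t):=-\phi(t)\mathrm{He}_{k-1}(t)/\sqrt{k!}$. In $L^2(\Phi)$ we have

$$\mathbf 1\{x\le t\}=\Phi(t)+\sum_{k\ge1}a_k(t)\frac{\mathrm{He}_k(x)}{\sqrt{k!}}.\tag{3}$$

For a bounded nonnegative sequence $v=(v_1,v_2,\dots)$, let $Z_v$ be the centred Gaussian process with covariance $\sum_kv_ka_k(s)a_k(t)$. Its increments have variance at most $|\Phi(t)-\Phi(s)|\sup_kv_k$, so we may take it continuous on $[-\infty,\infty]$.

The limits in the fixed-dimension theorems are $Z^{\rm II}:=Z_{(0,1,1,1,\dots)}$ and $Z^{\rm I}:=Z_{(0,0,1,1,\dots)}$. For $s\le t$, the covariance of $Z^{\rm II}$ is $\Phi(s)(1-\Phi(t))-\phi(s)\phi(t)$. That of $Z^{\rm I}$ is obtained by subtracting $\frac12st\phi(s)\phi(t)$.

**Theorem 2** *Suppose that $\|R\|=o(\sqrt{N\Delta})$ and that the following limits exist:*

$$\beta:=\lim\frac{\sum_{i\le n}r_{iN}}{\sqrt{N\Delta}},\quad v_1:=\lim\frac{\nu_1}\Delta-\beta^2,\quad v_k:=\lim\frac{\nu_k}\Delta\ \ (k\ge2),\quad v_*:=\lim\frac N{(N-p)\Delta}.$$

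*Then*

$$\Delta^{-1/2}G_n^{\rm II}\Rightarrow\big(Z_v(t)-\beta t\phi(t)\big)_{t\in\mathbb R}.$$

*The same holds for $\Delta^{-1/2}G_n^{\rm I}$ with $v_2$ replaced by $v_2-v_*$.*

The sequences in the first display are bounded, so the limits always exist along subsequences. The condition on $\|R\|$ holds, for example, whenever $\sqrt n\,(1-\max_i\bar h_i)\to\infty$. It permits $p/n\to1$.

**Theorem 3**

*(a) $G_n^{\rm II}\Rightarrow Z^{\rm II}$ if and only if $\Delta\to1$. In this case also $G_n^{\rm I}\Rightarrow Z^{\rm I}$.*

*(b) Suppose $\limsup p/n<1$. Then $G_n^{\rm I}\Rightarrow Z^{\rm I}$ if and only if*

$$\nu_1\to0,\qquad\nu_2-\frac N{N-p}\to0,\qquad\nu_4\to1.\tag{4}$$

We say that the design *has an intercept* if the all-1 vector $\mathbf 1$ lies in the column space of $\bar X$.

**Corollary 1** *Suppose that the design has an intercept and that, for some fixed $\epsilon\in(0,1)$, only $o(\sqrt n)$ of the leverages $\bar h_i$ exceed $1-\epsilon$. Then $G_n^{\rm II}\Rightarrow Z^{\rm II}$ if and only if $p=o(n)$, and in this case $G_n^{\rm I}\Rightarrow Z^{\rm I}$. In particular, if $p=o(\sqrt n)$, both limits hold for all regular designs with an intercept.*

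**Corollary 2** *Suppose that the design has an intercept, $p/n\to\theta\in[0,1)$, and $\max_{i,j}|\bar h_{ij}-\theta\delta_{ij}|\to0$. Then $G_n^{\rm I}\Rightarrow Z^{\rm I}$, while $G_n^{\rm II}$ converges to the centred Gaussian process with covariance*

$$\mathrm{cov}\big(Z^{\rm II}(s),Z^{\rm II}(t)\big)+\frac{\theta}{2(1-\theta)}\,st\,\phi(s)\phi(t).$$

Against the oracle that has to estimate $\sigma$, a proportional number of attributes thus costs nothing extra for such designs. The condition on $\bar H$ holds in probability when the nonconstant attributes are IID standard Gaussian. In that case $\bar H-\mathbf 1\mathbf 1'/N$ is a uniformly random projection of rank $p-1$ in $\mathbf 1^\perp$. Its quadratic forms at unit vectors of $\mathbf 1^\perp$ have beta distributions, so exponential concentration and polarization control all entries.

### 4.1 Comparison with the fixed-dimension theorems

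Under the assumptions of Vovk et al. (2019), $p$ is fixed, there is an intercept, and $g$ and all leverages are $O(1/n)$. Corollary 1 therefore applies. The factor $\sqrt{1+g}$ and the difference between their proper and simplified oracles are then negligible, and we recover both of their theorems for the studentized LSPM. We do not treat their ordinary and deleted versions, which need not be monotone in $y$ when leverages are high.

The range $p=o(\sqrt n)$ in Corollary 1 cannot be enlarged. Let $p\le N-3$ be even. Choose $\bar X$ so that the orthogonal complement of its columns is spanned by

- the vector $(1,-1,\dots,1,-1,0,\dots,0)'$ with $p$ nonzero entries, and
- all zero-sum vectors supported on the last $N-p$ coordinates.

This design is regular and has an intercept. Since $|r_{ij}|=1$ for $i,j\le p$, we have $\Delta\ge1+p(p-1)/N$, which tends to 1 only if $p=o(\sqrt n)$.

The ratio $p/n$ alone does not determine the limit. In a one-way layout with cells of a fixed size $b\ge3$, we have $p/N=1/b$ and $\nu_k=1+(-1)^k(b-1)^{1-k}$. Theorem 2 applies, but (4) fails, in contrast with Corollary 2. Tests of normality in designs with many small blocks were studied by Meester and Lockhart (1988).

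## 5 Optimality among valid predictive systems

Fix $N$ objects such that the design is regular whichever of them is the test object. Present them in a uniformly random order, generate the labels by (1), and let $\tau$ be independent and uniform. For IID objects, this amounts to conditioning on their multiset. The index $\Delta$ does not depend on the order.

For a valid $Q'$, write $Q_n'(y,\tau):=Q'(z_1,\dots,z_n,(x_N,y),\tau)$. We do not require $Q'$ to be conformal or monotone, and it may be designed with knowledge of $w$ and $\sigma$.

**Theorem 4** *For every valid $Q'$, every convex $\ell:\mathbb R\to\mathbb R$, and either choice of $O\in\{Q_n^{\rm I}(y_N),Q_n^{\rm II}(y_N)\}$,*

$$\mathbb E\,\ell\big(Q_n'(y_N,\tau)-O\big)\ge\mathbb E\,\ell\big(Q_n(y_N,\tau)-O\big).\tag{5}$$

*For Oracle II and $\ell(u)=u^2$, the right-hand side equals*

$$\frac1{2\pi N^2}\sum_{i,j=1}^N\Big(\arcsin\frac{1+r_{ij}}2-\frac\pi6\Big),\tag{6}$$

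*which is at least $\Delta/(12\sqrt3\,\pi N)$. Consequently,*

$$\mathbb E\sup_y|Q_n'(y,\tau)-Q_n^{\rm II}(y)|^2\ge c\,\mathbb E\sup_y|Q_n(y,\tau)-Q_n^{\rm II}(y)|^2.$$

Thus (6) is the exact mean-square price of validity. When $\Delta\to1$, it is asymptotic to $\big(\frac16-\frac1{2\sqrt3\pi}\big)/n\approx0.0748/n$.

The proof of (5) combines two known ideas. One is the completeness of the unordered sample (Halmos 1946), which also underlies the universality of conformal prediction (Vovk et al. 2022). Tibshirani et al. (2026) use completeness to obtain optimality for the size of prediction sets. The other is the view of conformal ranks as one-dimensional optimal transport; see, e.g., Ndiaye (2025).

## 6 Proofs and calculations

We repeatedly use Mehler's formula: if $\eta$ and $\eta'$ are jointly Gaussian standard variables with correlation $\gamma$, then $\mathbb E\,\mathrm{He}_k(\eta)\mathrm{He}_l(\eta')=\delta_{kl}\,k!\,\gamma^k$. It implies

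$$|\mathrm{cov}(f_1(\eta),f_2(\eta'))|\le|\gamma|^j\|f_1\|_2\|f_2\|_2,\tag{7}$$

with $j=1$ in general, and with $j=2$ if $f_1$ is orthogonal to $x\mapsto x$. Norms and orthogonality of functions refer to the standard Gaussian measure.

### 6.1 Reduction to an empirical process

Let $\mathcal E\subseteq\mathbb R^N$ be the orthogonal complement of the columns of $\bar X$. Let $\mathcal E_0$ consist of the vectors in $\mathcal E$ with last coordinate 0. It is a copy of the residual space of $X$ and has dimension $d$.

With $e_i$ the coordinate vectors, the unit vectors $\bar u_i:=(I-\bar H)e_i/\sqrt{1-\bar h_i}$ satisfy $\langle\bar u_i,\bar u_j\rangle=r_{ij}$ and $\alpha_i^y=\langle\bar u_i,\mathbf y\rangle$. The vector $\bar u_N$ spans the orthogonal complement of $\mathcal E_0$ in $\mathcal E$. Therefore

$$\bar u_N=\frac1{\sqrt{1+g}}\begin{pmatrix}-X(X'X)^{-1}x_N\\1\end{pmatrix},\qquad\alpha_N^y=\frac{y-\hat y}{\sqrt{1+g}}.$$

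For $i\le n$, the projection of $e_i$ onto $\mathcal E_0$ has squared norm $1-h_i>0$. So, with $\rho_i:=r_{iN}$, we have $|\rho_i|<1$ and

$$\bar u_i=\rho_i\bar u_N+\sqrt{1-\rho_i^2}\,u_i\tag{8}$$

for a unit vector $u_i\in\mathcal E_0$.

The projection $\zeta$ of $\mathbf y/\sigma$ onto $\mathcal E_0$ does not depend on $y$ and is standard Gaussian in $\mathcal E_0$. Put

$$\eta_i:=\langle u_i,\zeta\rangle,\qquad\kappa_i:=\sqrt{\frac{1-\rho_i}{1+\rho_i}},\qquad\omega:=\frac{\hat\sigma}\sigma=\frac{\|\zeta\|}{\sqrt d}.$$

For $y=\hat y+\sigma\sqrt{1+g}\,t$, (8) shows that $\alpha_i^y\le\alpha_N^y$ if and only if $\eta_i\le\kappa_it$. Hence

$$NQ_n(y)=\tau+\sum_i\mathbf 1\{\eta_i\le\kappa_it\}$$

except at the jump points, where $Q_n$ lies between its one-sided limits. From now on, unrestricted sums over observations run from 1 to $n$.

In proving Theorems 1–3 we use this right-continuous version of $Q_n$. The change does not affect $D^{\rm I}$ or $D^{\rm II}$. Nor does it affect convergence to a continuous limit, since convergence of either version forces the largest normalized jump to tend to 0.

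Define $\psi_t(x):=\mathbf 1\{x\le t\}-\Phi(t)+\phi(t)x$, which is orthogonal to $1$ and $x$, and set

$$W(t):=\sum_i\psi_{\kappa_it}(\eta_i),\qquad L(t):=\sum_i\big(\phi(\kappa_it)-\phi(t)\big)\eta_i,$$

$$b(t):=\sum_i\big(\Phi(\kappa_it)-\Phi(t)\big),\qquad F_k:=\sum_i\frac{\mathrm{He}_k(\eta_i)}{\sqrt{k!}}.$$

Then

$$\sqrt N\,G_n^{\rm II}(t)=W(t)-\phi(t)F_1-L(t)+b(t)+\tau-\Phi(t).\tag{9}$$

Let $\Gamma=(\gamma_{ij})$ be the Gram matrix of the $u_i$, and let $S:=\sum_iu_iu_i'$, an operator on $\mathcal E_0$. We use the abbreviations

$$\lambda:=\|\Gamma\|=\|S\|,\qquad s_i:=\sum_j\gamma_{ij}^2,\qquad M_k:=\sum_{i,j}\gamma_{ij}^k=\mathbb EF_k^2,$$

$$m:=\sum_i\rho_i,\qquad q:=\sum_i\rho_i^2,\qquad V:=N\Delta.$$

Since $s_i=(\Gamma^2)_{ii}$, we have $1\le s_i\le\lambda\le\sqrt{M_2}$. Every entrywise power $\Gamma^{\circ k}$, $k\ge1$, has norm at most $\lambda$, because for $k\ge2$ its absolute row sums are at most $\max_is_i$. By the Cauchy–Schwarz inequality,

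$$\sum_is_i|\rho_i|\le\sqrt{\lambda M_2q}.\tag{10}$$

**Lemma 1** *We have $1+q\le\|R\|\le\sqrt V$, $\lambda\le2\|R\|$, and $|1+m|\le\sqrt{N\nu_1}$. Moreover,*

$$\big|\sqrt{N\nu_1}-\sqrt{M_1+m^2}\big|\le1+q,\qquad\big|\sqrt{N\nu_k}-\sqrt{M_k}\big|\le C_k\big(1+q+\sqrt{\lambda q}\big)\quad(k\ge2),$$

*where $C_k$ depends only on $k$. Consequently, $cV\le M_1+M_2+m^2+q^2\le CV$.*

*Proof* First, $1+q=(R^2)_{NN}\le\|R\|\le\|R\|_F\le\sqrt V$. The compression of $\sum_{i\le N}\bar u_i\bar u_i'$ to $\mathcal E_0$ is $S-\sum_i\rho_i^2u_iu_i'$, so $\lambda\le\|R\|+q\le2\|R\|$.

Next, $\sqrt{N\nu_k}=\|\sum_{i\le N}\bar u_i^{\otimes k}\|$ and $\sqrt{M_k}=\|\sum_iu_i^{\otimes k}\|$. Both claims involving $\nu_1$ follow from

$$\sum_{i\le N}\bar u_i=(1+m)\bar u_N+\sum_iu_i-\sum_i\Big(1-\sqrt{1-\rho_i^2}\Big)u_i,$$

where the last sum has norm at most $q$.

For $k\ge2$, expand $\bar u_i^{\otimes k}$ using (8). Up to a remainder of norm at most $C_k\rho_i^2$, it equals $u_i^{\otimes k}$ plus the $k$ terms containing exactly one factor $\bar u_N$. After summation over $i$, each of these terms has norm $\|\sum_ib_iu_i^{\otimes(k-1)}\|$ for some $b_i$ with $|b_i|\le|\rho_i|$. This norm is at most $\sqrt{\lambda q}$. The index $N$ contributes a tensor of norm 1.

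In the last assertion, the upper bound follows from $q,\lambda\le2\sqrt V$, and the lower bound from $1\le\lambda\le\sqrt{M_2}$. □

**Lemma 2** *The following bounds hold, the last one for every $t$:*

$$\sup_t|b(t)+mt\phi(t)|\le Cq,\tag{11}$$

$$|m|+q\le C\int_0^\infty|b(t)|\,\phi(t/2)\,dt,\tag{12}$$

$$\Big\|\sup_t|L(t)|\Big\|_4\le C\big(q+\sqrt{\lambda q}\big),\tag{13}$$

$$\Big\|\sqrt N\,G_n^{\rm II}(t)-\sum_{k\ge1}a_k(t)F_k+mt\phi(t)\Big\|_2\le C\big(1+V^{3/8}q^{1/4}\big).\tag{14}$$

*Proof* The first two derivatives of $x\mapsto\Phi(e^xt)$ are bounded uniformly in $x$ and $t$. For $|\rho_i|\le1/2$ we have $\log\kappa_i=-\rho_i+O(\rho_i^2)$. Hence

$$|\Phi(\kappa_it)-\Phi(t)|\le C|\rho_i|,\qquad|\Phi(\kappa_it)-\Phi(t)+\rho_it\phi(t)|\le C\rho_i^2.\tag{15}$$

For $|\rho_i|>1/2$ these bounds are trivial. Summing the second gives (11).

For $a,\kappa>0$, the Gaussian measure of a planar sector gives

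$$\int_0^\infty\big(\Phi(\kappa t)-\tfrac12\big)\,a\phi(at)\,dt=\frac{\arctan(\kappa/a)}{2\pi}.$$

Also, $\arctan(2\kappa_i)-\arctan(\kappa_i/2)=\arctan\big(\frac34\sqrt{1-\rho_i^2}\big)$. Taking $a=2$ and $a=1/2$, we obtain

$$2\pi\int_0^\infty b(t)\big(2\phi(2t)-\tfrac12\phi(t/2)\big)dt=\sum_i\Big(\arctan\tfrac34-\arctan\big(\tfrac34\sqrt{1-\rho_i^2}\big)\Big)\ge cq.$$

This bounds $q$ as claimed in (12). To bound $|m|$, integrate $|m|t\phi(t)\le|b(t)|+Cq$ against $\phi(t/2)$ over $t>0$.

For (13), at most $4q$ indices have $|\rho_i|>1/2$, and they contribute at most $Cq$. For each remaining index, the derivative of $\phi(\kappa_it)-\phi(t)$ is bounded in absolute value by $C|\rho_i|e^{-t^2/8}$. The sum over these indices therefore has a centred Gaussian derivative with $L^4$ norm at most $C\sqrt{\lambda q}\,e^{-t^2/8}$. The sum vanishes at $t=0$, so integration gives (13).

Finally, $\psi_{\kappa_it}-\psi_t$ is, up to sign, an orthogonal projection of the indicator of an interval. By (15), its squared $L^2$ norm is at most $C|\rho_i|$. By (7) and (10),

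$$\Big\|W(t)-\sum_i\psi_t(\eta_i)\Big\|_2^2\le C\sum_is_i|\rho_i|\le C\sqrt{\lambda M_2q}.$$

By (3), $\sum_i\psi_t(\eta_i)-\phi(t)F_1=\sum_ka_k(t)F_k$. Now (14) follows from (9), (11), (13), and the bounds $q,\lambda,\sqrt{M_2}\le C\sqrt V$. □

### 6.2 A maximal inequality

**Lemma 3** *If $f_1,\dots,f_n\in L^4(\Phi)$ are orthogonal to $1$ and $x$, then*

$$\mathbb E\Big(\sum_if_i(\eta_i)\Big)^4\le C\Big(\sum_is_i\|f_i\|_2^2\Big)^2+C\sqrt{M_2}\sum_is_i^2\|f_i\|_4^4.$$

*Proof* By density we may assume that the $f_i$ are polynomials. Let $J_k$ be the projection onto the $k$th Wiener chaos. We use two theorems of Meyer (Nualart 2006, Theorems 1.5.1 and 1.4.2). They hold for $1<r<\infty$ and polynomials $P$ of a standard Gaussian vector, with constants independent of the dimension:

- $\|\nabla^2P\|_r\le C_r\|\sum_kkJ_kP\|_r$, where the Hessian is measured in the Frobenius norm;
- $\sum_{k\ge1}\varphi(k)J_k$ is bounded on $L^r$ if, for large $k$, $\varphi(k)$ is given by a convergent power series in $1/k$.

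For $\mathcal T_j:=\sum_{k\ge2}(k-j)^{-1}J_k$, $j\in\{0,1\}$, they give

$$\|\nabla^2\mathcal T_jP\|_r\le C_r\|P\|_r.\tag{16}$$

Let $F:=\sum_if_i(\eta_i)$, so that $J_0F=J_1F=0$. For every polynomial $P$ of $\zeta$,

$$\mathbb E\langle\nabla^2J_kF,\nabla^2J_lP\rangle=\delta_{kl}\,k(k-1)\,\mathbb E(J_kF\cdot J_kP).$$

Hence $\mathbb E(FP)=\mathbb E\langle\nabla^2\mathcal T_0F,\nabla^2\mathcal T_1P\rangle$. Hölder's inequality, (16) with $r=4/3$, and duality yield $\|F\|_4\le C\|\nabla^2\mathcal T_0F\|_4$.

Put $\tilde f_i:=(\mathcal T_0f_i)''$. By (16) in dimension 1, $\|\tilde f_i\|_r\le C\|f_i\|_r$ for $r=2,4$. Since $\nabla^2\mathcal T_0F=\sum_i\tilde f_i(\eta_i)u_iu_i'$,

$$\|\nabla^2\mathcal T_0F\|_F^2=\sum_{i,j}\gamma_{ij}^2\tilde f_i(\eta_i)\tilde f_j(\eta_j)\le\Xi:=\sum_is_i\tilde f_i(\eta_i)^2.$$

Thus $\mathbb EF^4\le C\,\mathbb E\,\Xi^2$. We have $\mathbb E\,\Xi\le C\sum_is_i\|f_i\|_2^2$. By (7) and the Cauchy–Schwarz inequality,

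$$\operatorname{var}\Xi\le\sum_{i,j}|\gamma_{ij}|\,s_is_j\|\tilde f_i\|_4^2\|\tilde f_j\|_4^2\le\sqrt{M_2}\sum_is_i^2\|\tilde f_i\|_4^4.$$

Adding the squared mean and the variance completes the proof. □

Let $\Lambda$ be the distribution function with density proportional to $(1+|x|)\phi(x)$. The increments of $\Phi$ and $\phi$ are bounded in absolute value by $C$ times those of $\Lambda$. Extend $W$ by $W(\pm\infty):=0$.

**Lemma 4** *Let $K\ge M_2$ and*

$$\mu(t):=\frac1K\Big(\sum_is_i\Lambda(\kappa_it)+(K-M_2)\Lambda(t)\Big).$$

*If an integer $l\ge0$ satisfies $\max_is_i\le2^{-l/2}\sqrt K$, then*

$$\Big\|\sup_{|\mu(t)-\mu(s)|\le2^{-l}}|W(t)-W(s)|\Big\|_4\le C2^{-l/8}\sqrt K.$$

*In particular, $\|\sup_t|W(t)|\|_4\le C\sqrt{M_2}$.*

*Proof* The function $\mu$ is a continuous, strictly increasing distribution function. The points at which it is a multiple of $2^{-j}$ divide $[-\infty,\infty]$ into $2^j$ *cells of level $j$*. Let $\pi_jt$ be the largest such point not exceeding $t$. Put

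$$A_j:=\{i:s_i\le2^{-j/2}\sqrt K\},\qquad B_j:=A_j\setminus A_{j+1}.$$

The sets $B_j$, $j\ge l$, partition $\{1,\dots,n\}$. Write $W_A$ for the part of $W$ with indices in $A$, and $W_A(I)$ for its increment over a cell $I$. Telescoping separately for each index gives

$$W(t)-W(\pi_lt)=\sum_{j>l}\big(W_{A_j}(\pi_jt)-W_{A_j}(\pi_{j-1}t)\big)+\sum_{j\ge l}\big(W_{B_j}(t)-W_{B_j}(\pi_jt)\big).\tag{17}$$

For a cell $I$ of level $j$ with endpoints $t_0<t_1$, put $\delta_i(I):=\Lambda(\kappa_it_1)-\Lambda(\kappa_it_0)$. Then $\sum_is_i\delta_i(I)\le2^{-j}K$. The function $f_i:=\psi_{\kappa_it_1}-\psi_{\kappa_it_0}$ satisfies $\|f_i\|_2^2+\|f_i\|_4^4\le C\delta_i(I)$. For any fixed $A\subseteq A_j$, Lemma 3 therefore gives

$$\mathbb E\,W_A(I)^4\le CK^2\big(2^{-2j}+2^{-3j/2}\big).$$

Summing over the $2^j$ cells, we obtain

$$\Big\|\max_I|W_A(I)|\Big\|_4\le C2^{-j/8}\sqrt K.\tag{18}$$

The $j$th term of the first sum in (17) is either 0 or an increment over a cell of level $j$. So (18) bounds it uniformly in $t$.

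For the second sum, let $I$ be the cell with left endpoint $\pi_jt$. The indicator part of $W_{B_j}$ is monotone, and so

$$|W_{B_j}(t)-W_{B_j}(\pi_jt)|\le|W_{B_j}(I)|+C\sum_{i\in B_j}\delta_i(I)(1+|\eta_i|).$$

The first term is covered by (18). For $i\in B_j$ we have $s_i>2^{-(j+1)/2}\sqrt K$, whence $\sum_{i\in B_j}\delta_i(I)\le C2^{-j/2}\sqrt K$. The maximum of the second term over the cells thus has $L^4$ norm at most $C2^{j/4}2^{-j/2}\sqrt K$.

Summation over $j$ gives $\|\sup_t|W(t)-W(\pi_lt)|\|_4\le C2^{-l/8}\sqrt K$. If $|\mu(t)-\mu(s)|\le2^{-l}$, then $\pi_ls$ and $\pi_lt$ are equal or adjacent, and one more application of (18) proves the first assertion. For the second, take $K=M_2$ and $l=0$. □

### 6.3 Proofs for Sect. 3

**Proof of Theorem 1**

By (9), (11), (13), and Lemmas 1 and 4,

$$\|ND^{\rm II}\|_4\le C\big(\sqrt{M_2}+\sqrt{M_1}+q+\sqrt{\lambda q}+|m|+1\big)\le C\sqrt V.$$

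This is the upper bound, since $\sqrt V/N=\sqrt{\Delta/N}$.

For the lower bound, put $B:=\|ND^{\rm II}\|_2$. Letting $t\to\pm\infty$ in (9) shows that $B\ge\max(\tau,1-\tau)\ge1/2$. The mean of (9) is $b(t)+\tau-\Phi(t)$, so $\sup_t|b(t)|\le B+1\le3B$. By (12), $|m|+q\le CB$. Moreover,

$$\Big\|\sum_ka_k(1)F_k\Big\|_2^2=\sum_ka_k(1)^2M_k\ge\phi(1)^2(M_1+M_2/2).$$

Lemma 1 and (14) at $t=1$ now give $\sqrt V\le C(B+V^{3/8}B^{1/4})$, which forces $B\ge c\sqrt V$. The bound on $\mathbb ED^{\rm II}$ follows from $\|D^{\rm II}\|_2\le\|D^{\rm II}\|_1^{1/3}\|D^{\rm II}\|_4^{2/3}$.

For Oracle I, put $\chi:=\omega^2-1$. Then $\mathbb E\chi=0$ and $\|\chi\|_4\le C/\sqrt d$. As in (15), uniformly in $t$,

$$|\Phi(\omega t)-\Phi(t)|\le C|\chi|,\qquad\big|\Phi(\omega^{\pm1}t)-\Phi(t)\mp\tfrac12\chi t\phi(t)\big|\le C\chi^2.\tag{19}$$

Since $T_d(t)=\mathbb E\Phi(\omega t)$, it follows that $\sup_t|T_d(t)-\Phi(t)|\le C/d$. Hence

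$$\Big\|\sup_y|Q_n^{\rm I}(y)-Q_n^{\rm II}(y)|\Big\|_4=\Big\|\sup_t|T_d(t)-\Phi(\omega t)|\Big\|_4\le\frac C{\sqrt d}.\tag{20}$$

By (2), $\Delta/N\ge1/(d+1)$, and the bound on $D^{\rm I}$ follows. □

### 6.4 Proofs for Sect. 4

We first put the process for Oracle I in the same form as that for Oracle II. Define

$$G_n^*(t):=G_n^{\rm II}(t)+\frac{n\chi}{2\sqrt N}\,t\phi(t).$$

We have $G_n^{\rm I}(t/\omega)=G_n^{\rm II}(t)+\sqrt N(\Phi(t)-T_d(t/\omega))$. By (19),

$$\sup_t|G_n^{\rm I}(t/\omega)-G_n^*(t)|=O_P(\sqrt N/d).$$

If $d\to\infty$, this is $o_P(\sqrt\Delta)$ by (2). In that case the time changes $t\mapsto\omega^{\pm1}t$ also tend in probability to the identity, uniformly in the metric $|\Phi(s)-\Phi(t)|$. So when $d\to\infty$, we may replace $\Delta^{-1/2}G_n^{\rm I}$ by $\Delta^{-1/2}G_n^*$ in any statement of convergence to a continuous limit. If $\Delta$ is also bounded, the same holds without the normalization.

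Since $a_2(t)=-t\phi(t)/\sqrt2$, the bound (14) holds for $G_n^*$ with $F_2$ replaced by

$$F_2^*:=F_2-\frac{n\chi}{\sqrt2}=\frac1{\sqrt2}\,\zeta'\Big(S-\frac ndI\Big)\zeta.$$

The operator $S-(n/d)I$ on $\mathcal E_0$ has trace 0 and norm at most $\lambda$. Thus $F_2^*$ belongs to the second chaos, and $\mathbb E(F_2^*)^2=M_2-n^2/d$.

**Proof of Theorem 2**

By Lemma 1, $q$ and $\lambda$ are $o(\sqrt V)$, and $M_k/V\to v_k$ for every $k\ge1$. Since $N/(d+1)\le\|R\|$ and $V\le2N^2$, we have $d\to\infty$. Hence $\mathbb E(F_2^*)^2/V\to v_2-v_*$. By (14), for each $t$,

$$\Big\|\Delta^{-1/2}G_n^{\rm II}(t)-\sum_ka_k(t)\frac{F_k}{\sqrt V}+\beta t\phi(t)\Big\|_2\to0.$$

The terms with $k>k_0\ge1$ have total variance at most $C\sum_{k>k_0}a_k(t)^2$, uniformly in $n$. For finite-dimensional convergence it therefore suffices to show that $(F_1,\dots,F_{k_0})/\sqrt V$ converges to independent centred Gaussian variables with variances $v_1,\dots,v_{k_0}$.

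We use the theorems of Nualart and Peccati (2005) and Peccati and Tudor (2005). Consider finitely many sequences of multiple Wiener integrals of distinct fixed orders, with convergent variances. They converge jointly to independent centred Gaussian variables if, for each kernel of order $k\ge2$, its contractions with itself of orders $1,\dots,k-1$ tend to 0 in norm.

The kernel of $F_k$ is $\sum_iu_i^{\otimes k}/\sqrt{k!}$. The squared norm of its contraction of order $j$ is

$$(k!)^{-2}\operatorname{tr}\big((\Gamma^{\circ j}\Gamma^{\circ(k-j)})^2\big)\le\|\Gamma^{\circ j}\|^2\,\|\Gamma^{\circ(k-j)}\|_F^2\le\lambda^2M_2=o(V^2),$$

as required. For $F_2^*$, the corresponding quantity is at most $\operatorname{tr}\big((S-(n/d)I)^4\big)\le\lambda^2M_2$. This proves finite-dimensional convergence for both $G_n^{\rm II}$ and $G_n^*$.

It remains to check asymptotic equicontinuity in the metric $|\Lambda(s)-\Lambda(t)|$ (van der Vaart and Wellner 1996, Theorems 1.5.4 and 1.5.7). Apply Lemma 4 with $K:=\max(V,M_2)\le CV$. Every fixed $l$ is admissible for large $n$, because $\max_is_i\le\lambda=o(\sqrt K)$. The first bound in (15) also holds for $\Lambda$, by the same proof. Hence, by (10),

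$$\sup_t|\mu(t)-\Lambda(t)|\le C\sqrt{\lambda M_2q}\,/K\to0.$$

So $W/\sqrt V$ is asymptotically equicontinuous.

By (11) and (13), $(b-L)/\sqrt V$ converges uniformly in probability to $-\beta t\phi(t)$. The other terms in (9) and in $\sqrt N\,G_n^*$ are fixed functions, continuous on $[-\infty,\infty]$, multiplied by $O_P(\sqrt V)$ coefficients. This completes the proof. □

**Proof of Theorem 3**

*Sufficiency.* If $\Delta\to1$, then (2) gives $\nu_1\to0$, $p/n\to0$, and $\nu_k\to1$ for $k\ge2$. So in both parts we may assume (4) and $\limsup p/n<1$. In particular, $\Delta=O(1)$.

The $N-p$ nonzero eigenvalues of $R$ have mean $N/(N-p)=O(1)$. Their squared deviations from this mean sum to $N\big(\nu_2-N/(N-p)\big)=o(N)$. Hence $\|R\|=o(\sqrt N)$. By Lemma 1, $m=o(\sqrt N)$. Finally,

$$|\nu_3-1|\le\sqrt{(\nu_2-1)(\nu_4-1)}\to0,\qquad|\nu_k-1|\le\nu_4-1\to0\quad(k\ge4).$$

Applying Theorem 2 along subsequences on which $\Delta$ converges gives $G_n^{\rm I}\Rightarrow Z^{\rm I}$. When $\Delta\to1$, it also gives $G_n^{\rm II}\Rightarrow Z^{\rm II}$.

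*Necessity.* In both parts the assumed convergence implies $D^{\rm II}=O_P(n^{-1/2})$; in part (b) this uses (20) and $\liminf d/n>0$. By Theorem 1, $\Delta=O(1)$.

Let $G_n:=G_n^{\rm II}$ in part (a), and $G_n:=G_n^*$ in part (b). Then $G_n\Rightarrow Z_{v^0}$, where $v^0=(0,1,1,\dots)$ in (a) and $v^0=(0,0,1,\dots)$ in (b). By Theorem 1, and by $\|\chi\|_4=O(n^{-1/2})$ in (b), $\sup_t|G_n(t)|$ is bounded in $L^4$. The means and covariances of $G_n$ therefore converge to those of the limit.

Convergence of the means shows that $b(t)/\sqrt N\to0$, boundedly in $t$. By (12) and dominated convergence, $|m|+q=o(\sqrt N)$. Then (14) gives

$$\Big\|G_n(t)-N^{-1/2}\sum_ka_k(t)F_k\Big\|_2\to0,$$

where $F_2$ is to be read as $F_2^*$ in part (b).

The numbers $\mathbb EF_k^2/N$ are bounded uniformly in $k$ and $n$. Take any subsequence on which they converge for all $k$, and call the limits $v_k$. Convergence of the covariances gives

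$$\sum_k(v_k-v_k^0)\,a_k(s)a_k(t)=0\qquad\text{for all }s,t.$$

By (3) and the density of step functions in $L^2(\Phi)$, the sequences $(a_k(t))_{k\ge1}$ span a dense subspace of $\ell^2$. Hence $v=v^0$, and so $\mathbb EF_k^2/N\to v_k^0$ along the whole sequence.

Since $q=o(\sqrt N)$ and $\lambda=O(\sqrt N)$, the error terms in Lemma 1 are $o(\sqrt N)$. Together with $m=o(\sqrt N)$, this gives $\nu_k-M_k/N\to0$ for all $k$. In part (a) we obtain $\nu_1\to0$ and $\nu_2\to1$. In part (b) we obtain $\nu_1\to0$, $\nu_2-n^2/(Nd)\to0$, and $\nu_4\to1$. This is (4), because $\liminf d/n>0$. □

**Proofs of Corollaries 1 and 2**

In these proofs indices run from 1 to $N$. Put $c_i:=1-\bar h_i$. For every $a\in\mathbb R^N$,

$$\Big\|\sum_ia_i\sqrt{c_i}\,\bar u_i\Big\|=\|(I-\bar H)a\|\le\|a\|.\tag{21}$$

The intercept gives $\sum_i\sqrt{c_i}\,\bar u_i=0$.

For Corollary 1, let $A:=\{i:c_i<\epsilon\}$. We have $\sum_i\bar u_i=\sum_i(1-\sqrt{c_i})\bar u_i$, with $0\le1-\sqrt{c_i}\le\bar h_i$. Also $\sum_{i,j}\bar h_{ij}^2=p$. Separating the indices in $A$ by the triangle inequality, and using (21) for the first bound, we get

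$$\sqrt{N\nu_1}\le|A|+\sqrt{p/\epsilon},\qquad\sqrt{N\nu_2}=\Big\|\sum_i\bar u_i\bar u_i'\Big\|_F\le|A|+\sqrt{N+p/\epsilon^2}.$$

So $p=o(n)$ implies $\Delta\to1$. The converse follows from (2), and Theorem 3(a) applies. For the last assertion, take $\epsilon=1/2$, for which $|A|\le2p$.

For Corollary 2, $\|R\|\le1/\min_ic_i=O(1)$. Taking $a_i:=c_i^{-1/2}-(1-\theta)^{-1/2}$ in (21) gives $\nu_1\to0$, and hence $\beta=0$. Next,

$$\nu_2=(1+o(1))\frac{\|I-\bar H\|_F^2}{N(1-\theta)^2}\to\frac1{1-\theta}.$$

For $k\ge3$, we have $|\nu_k-1|\le\nu_2\max_{i\ne j}|r_{ij}|\to0$. Both claims now follow from Theorem 2. □

### 6.5 Proofs for Sect. 5

**Proof of Theorem 4**

Fix observations $z_1,\dots,z_N$ and $u\in[0,1]$. Apply the validity of $Q'$ to the distribution that puts mass $b_j$ on $z_j$. By homogeneity, for all nonnegative $b_1,\dots,b_N$,

$$\sum_{j_1,\dots,j_N=1}^Nb_{j_1}\cdots b_{j_N}\,\mathbb P\big(Q'(z_{j_1},\dots,z_{j_N},\tau)\le u\big)=u\,(b_1+\dots+b_N)^N.$$

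Comparing the coefficients of $b_1\cdots b_N$ shows that $Q'$ is uniformly distributed when these observations are presented in a uniformly random order.

Now condition on the multiset of the $N$ observations. Let $\alpha_1,\dots,\alpha_N$ be their studentized residuals and $\mathrm{RSS}$ their residual sum of squares. By the orthogonal decomposition of $\mathcal E$ in Sect. 6.1, $d\hat\sigma^2=\mathrm{RSS}-\alpha_i^2$ when the $i$th observation is the test one. This quantity is almost surely positive. The value of $O$ is then

$$o_i=T_d\Big(\frac{\sqrt d\,\alpha_i}{\sqrt{\mathrm{RSS}-\alpha_i^2}}\Big)\quad\text{for Oracle I},\qquad o_i=\Phi(\alpha_i/\sigma)\quad\text{for Oracle II}.$$

Both are increasing functions of $\alpha_i$.

Let $\Psi$ be the empirical distribution function of $o_1,\dots,o_N$. The randomized rank $U:=Q_n(y_N,\tau)$ is conditionally uniform, and $O=\Psi^{-1}(U)$ almost surely. The pair $(Q_n'(y_N,\tau),O)$ has the same conditional marginals as $(U,O)$. Among all couplings of two distributions on a bounded interval, the monotone coupling minimizes the expectation of every convex function of the difference (Villani 2003, Section 2.2). This proves (5).

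For $\ell(u)=u^2$, the conditional minimum is

$$\int_0^1(\Psi^{-1}(u)-u)^2\,du=\int_0^1(\Psi(u)-u)^2\,du.$$

Indeed, direct integration shows that both sides equal $\frac1{12N^2}+\frac1N\sum_{i\le N}\big(o_{(i)}-\frac{2i-1}{2N}\big)^2$, where the $o_{(i)}$ are the sorted values.

The variables $\alpha_i/\sigma$ are standard Gaussian with correlations $r_{ij}$. For Oracle II, the expectation of the last integral is therefore

$$\frac1{N^2}\sum_{i,j\le N}\int\operatorname{cov}\big(\mathbf 1\{\alpha_i/\sigma\le t\},\mathbf 1\{\alpha_j/\sigma\le t\}\big)\,\phi(t)\,dt.\tag{22}$$

With $\xi$ an independent standard Gaussian variable, each integral equals $\mathbb P(\alpha_i/\sigma\le\xi,\ \alpha_j/\sigma\le\xi)-\frac13$. The differences $\alpha_i/\sigma-\xi$ and $\alpha_j/\sigma-\xi$ have correlation $(1+r_{ij})/2$. By Sheppard's formula, the probability is $\frac14+\frac1{2\pi}\arcsin\frac{1+r_{ij}}2$. This gives (6).

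By (3) and Mehler's formula, (22) also equals $N^{-1}\sum_k\nu_k\int a_k^2\phi$. All terms are nonnegative, and

$$\int a_1^2\phi=\frac1{2\sqrt3\,\pi},\qquad\int a_2^2\phi=\frac1{12\sqrt3\,\pi},\qquad\sum_k\int a_k^2\phi=\frac16.$$

This gives the lower bound on (6), and also its asymptotic value when $\Delta\to1$. The last assertion of the theorem follows from Theorem 1, since the supremum over $y$ is at least the value at $y_N$. □

## 7 Conclusion

In the Gaussian linear model, the price of distribution-free validity is determined by the correlations between the residuals, and the studentized LSPM pays the least possible price. The index $\Delta$ gives the order of its distance to Oracle II for every regular design. The fixed-dimension limit for that oracle holds exactly when $\Delta\to1$.

Three questions remain open:

- For Oracle I, Theorem 1 gives only an upper bound, and Theorem 3(b) assumes $\limsup p/n<1$. What is the exact order of $D^{\rm I}$ when $p/n\to1$?
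- Which non-Gaussian limits arise when the condition on $\|R\|$ in Theorem 2 fails?
- Our proofs rely on the exact Gaussianity of the residuals. What replaces $\Delta$ for other noise distributions, or for Ridge Regression?
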